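# Asymptotical regularization with anisotropic total variation: convergence rates for block functions from linearized injectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Newton asymptotical regularization of Zhong, Wang and Tong for nonlinear ill-posed equations $F(x)=y$ with noise level $\delta$. The penalty consists of the anisotropic total variation, pointwise bounds and a quadratic term of weight $O(\delta^{1/2})$. The solution is assumed to be a *block function*: it is piecewise constant on an unknown axis-parallel grid, and its upward and downward jumps in a given direction do not touch. Suppose that $F'$ is Hölder continuous with respect to the norm of $(C^1)^*$ and is injective on $(C^1)^*$ at the solution. We prove that the method, with a modified first step, converges locally with error $O(\delta)$ in this norm and $O(\delta^{1/2})$ in $L^1$, whatever the degree of ill-posedness. No tangential cone condition, source condition or stability estimate is assumed. In the plane, for compact derivatives and solutions supported in the interior, the underlying stability estimate holds only at block functions. We verify the hypotheses on $F$ for diffuse optical tomography in two and three dimensions, with constant diffusion, absorption known near the boundary and sufficiently many measurements on an arbitrary boundary patch.

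**Keywords:** nonlinear inverse problems, asymptotical regularization, anisotropic total variation, convergence rate, diffuse optical tomography

## 1. Introduction

Consider the equation
$$F(x)=y,\tag{1.1}$$
where $x$ is a function on a closed axis-parallel box $Q\subset\mathbb R^d$ and $F$ takes values in a real Hilbert space $Y$. We wish to recover a solution $x^\dagger$ from data $y^\delta$ with
$$\|y^\delta-y\|\le\delta.\tag{1.2}$$

Landweber iteration [13], its continuous version [23] and inexact Newton methods [20] are standard tools for this task. To reconstruct discontinuous solutions, they have been combined with convex penalties such as the total variation [16]. Zhong, Wang and Tong [24] proposed a continuous method of this kind. At the iterate $x_n$ it follows the flow
$$\frac{d\xi}{dt}=F'(x_n)^*\big(y^\delta-F(x_n)-F'(x_n)(x(t)-x_n)\big),\qquad x(t)=\nabla\Theta^*(\xi(t)),\tag{1.3}$$
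until the linearized residual has dropped by a fixed factor. They proved convergence under the tangential cone condition, and a rate under an additional Hölder stability estimate. They then computed piecewise constant coefficients, using the anisotropic total variation for diffuse optical tomography (DOT).

Neither hypothesis is verified for DOT in [24], and on balls of smooth coefficients problems of this type are only logarithmically stable [19]. Analyses that avoid the cone condition commonly assume Hölder stability [9, 15], or use range invariance and change the method [18]. We ask whether the penalty itself can supply the missing hypotheses when the solution has the structure that the penalty favours.

For the anisotropic total variation it can. Let $\|\cdot\|_*$ be the norm of $C^1(Q)^*$. This is a Kantorovich–Rubinstein norm, which measures the displacement of an edge linearly. Let $F$ be smooth in the sense of assumption 3.1, and let $1/(2\beta)$ be the weight of the quadratic part of $\Theta$. Our results are the following.

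1. Let $x^\dagger$ be a block function (definition 2.1), let $F'(x^\dagger)$ be injective on $C^1(Q)^*$ and let $\beta\ge\delta^{-1/2}$. If the first linearization point is close to $x^\dagger$ and the first tolerance is chosen accordingly, the method stops after $O(|\log\delta|)$ Newton steps with
$$\|x^\delta-x^\dagger\|_*=O(\delta),\qquad \|x^\delta-x^\dagger\|_{L^1}=O(\delta^{1/2})$$
(theorem 3.2). The number and positions of the jumps are not supplied to the method.
2. Under the same conditions on $x^\dagger$ and $F$, a Lipschitz stability estimate holds against all nearby admissible functions of bounded variation. For compact derivatives this estimate forces $x^\dagger$ to be piecewise constant on a grid. If $d=2$ and the support is interior, it forces $x^\dagger$ to be a block function (theorem 4.1). For infinitely smoothing linear operators, the exponent in the rule for $\beta$ is sharp (theorem 4.2).
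3. The hypotheses on $F$ hold for DOT in dimensions two and three, with constant diffusion and absorption known near the boundary. Finitely many measurements on any boundary patch suffice (theorem 5.3).

The constants and the number of measurements depend on $x^\dagger$ and are not explicit. The coordinate directions must be known, and we do not treat time discretization.

The closest earlier work is that of Holler and Wirth [14]. They obtained the $L^1$ rate $\delta^{1/2}$, in our normalization, for Tikhonov regularization with anisotropic total variation and low-frequency Fourier data in the plane. They assume sufficiently separated grid lines and a single sign of the jumps along each line, and they expect some sign condition to be necessary. The variation weighted by the squared distance to the grid, which we use below, appears in their paper. Flemming and Gerth [12] showed that injectivity suffices for rates in $\ell^1$-regularization, and our use of a dense adjoint range follows their idea. Proposition 2.2 was also motivated by the rigidity of crystalline Wulff shapes [11]. For the isotropic total variation, support recovery was proved in [8] under a non-degenerate source condition. Lipschitz stability is known for piecewise constant potentials on a given partition [4], for polyhedral interfaces [3] and on finite-dimensional manifolds [1]. There both coefficients belong to a finite-dimensional family, to which the iterates of (1.3) are not confined.

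Section 2 describes the subdifferential of the penalty. Section 3 proves the convergence rate, section 4 the stability and necessity results, and section 5 treats DOT.

## 2. Tools from convex analysis

Functions on $Q$ are extended by zero. We write $\langle\cdot,\cdot\rangle$ for the inner products of $L^2(Q)$ and $Y$, and $c,C$ for positive constants that may change from line to line. Fix $\mu_-\le0\le\mu_+$ and put
$$K=\{x\in L^2(Q):\mu_-\le x\le\mu_+\},\qquad J(x)=\sum_{i=1}^d|\partial_ix|(\mathbb R^d).$$
The penalty is
$$\Theta(x)=J(x)+\frac1{2\beta}\|x\|_{L^2}^2\quad(x\in K),\qquad\Theta(x)=\infty\quad(x\notin K).\tag{2.1}$$
For $0<\beta<\infty$ it is lower semi-continuous and strongly convex. Hence $\nabla\Theta^*$ is Lipschitz on $L^2(Q)$, and
$$x=\nabla\Theta^*(\xi)\iff\xi\in\partial\Theta(x)\iff\Theta(x)+\Theta^*(\xi)=\langle\xi,x\rangle.$$
Note that $\nabla\Theta^*(0)=0$.

Let $\|\varphi\|_{C^1}=\max\{\|\varphi\|_\infty,\|\nabla\varphi\|_\infty\}$ on $Q$, and
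$$\|e\|_*=\sup\{\langle\varphi,e\rangle:\|\varphi\|_{C^1}\le1\}.$$
We denote by $\mathcal L$ the space of bounded operators $B:L^2(Q)\to Y$ whose adjoint is bounded from $Y$ into $C^1(Q)$, with $\|B\|_{\mathcal L}=\|B^*\|_{Y\to C^1}$. Such an operator extends by duality to $C^1(Q)^*$. We call it *non-degenerate* if this extension is injective. By the Hahn–Banach theorem, this means that $\operatorname{Ran}B^*$ is dense in $C^1(Q)$.

Let $\varrho$ be an even smooth mollifier that is positive exactly on the open unit ball, and put $x_w=\varrho_w*x$. For $x,f$ supported in $Q$ and all $w>0$,
$$J(x_w)\le J(x),\qquad\|x-x_w\|_{L^1}\le wJ(x),\qquad\|f_w\|_{C^1}\le Cw^{-1}\|f\|_\infty.\tag{2.2}$$
Taking $f=\operatorname{sign}e$ gives
$$\|e\|_{L^1}\le wJ(e)+Cw^{-1}\|e\|_*.\tag{2.3}$$
If $x$ is supported in the interior of $Q$ and $w$ is small, then
$$\|x-x_w\|_*\le w^2J(x).\tag{2.4}$$
This follows from the identity
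$$2\langle x-x_w,\varphi\rangle=\iint\varrho(k)\,(x(z+wk)-x(z))(\varphi(z+wk)-\varphi(z))\,dz\,dk.$$

**Definition 2.1.** A function $x$ on $Q$ is a *grid function* if finitely many hyperplanes $\{z_i=a\}$ divide $Q$ into cells on which $x$ is constant. It is a *block function* if, in addition, for each $i$ the positive and negative parts of the measure $\partial_ix$ have disjoint supports.

In one dimension every step function is a block function. In any dimension, so is every linear combination of indicator functions of axis-parallel boxes with pairwise disjoint boundaries. In the plane, the boxes may be replaced by simple polygons with axis-parallel sides.

The next proposition says that, at a block function, $\partial J$ contains a ball in an affine subspace of $C^1(Q)$ of finite codimension.

**Proposition 2.2.** *Let $x^\dagger$ be a block function. There exist $\bar p\in C^\infty(Q)$, $c_0>0$ and a bounded finite-rank projection $P$ on $C^1(Q)$ such that*
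$$J(x)-J(x^\dagger)-\langle\bar p,x-x^\dagger\rangle\ge c_0|x-x^\dagger|_W\qquad\text{for all }x\in L^2(Q).\tag{2.5}$$
*Here $W=\ker P$ and $|e|_W=\sup\{\langle\varphi,e\rangle:\varphi\in W,\ \|\varphi\|_{C^1}\le1\}$.*

*Proof.* We may assume $J(x)<\infty$. Let $G_i=\{a_{i,0}<\dots<a_{i,n_i}\}$ be the grid coordinates in direction $i$, including the two endpoints. Let $\omega_i(z)$ be a positive multiple of $\prod_k(z_i-a_{i,k})^2$ with $\omega_i\le1$ on $Q$. Choose $g_i\in C_c^\infty(\mathbb R^d)$ with $|g_i|\le1$ and $g_i=\pm1$ on the support of $(\partial_ix^\dagger)^\pm$. Set
$$\bar p=-\sum_i\partial_i\big((1-\omega_i)g_i\big).$$
Then $\langle\bar p,x\rangle=\sum_i\int(1-\omega_i)g_i\,d\partial_ix$. Since $\omega_i$ vanishes on the support of $\partial_ix^\dagger$, we have $\langle\bar p,x^\dagger\rangle=J(x^\dagger)$. Therefore
$$J(x)-J(x^\dagger)-\langle\bar p,x-x^\dagger\rangle\ge\sum_i\int\omega_i\,d|\partial_ix|.\tag{2.6}$$

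For a function $\varphi$ of $z_i$, let $P_i\varphi$ be the polynomial of degree at most $2n_i$ that has the same values on $G_i$ and the same integrals between consecutive points of $G_i$. It exists and is unique, by Hermite interpolation of a primitive of $\varphi$. Acting in the $i$th variable, the $P_i$ are commuting bounded projections on $C^1(Q)$. Their product $P=P_1\cdots P_d$ has finite rank.

If $P\varphi=0$, then
$$\varphi=\sum_i\varphi_i,\qquad\varphi_i=(I-P_i)P_1\cdots P_{i-1}\varphi.$$
Let $\Phi_i\in C^1(Q)$ be the primitive of $\varphi_i$ in $z_i$ that vanishes at $a_{i,0}$. Since $P_i\varphi_i=0$, both $\Phi_i$ and $\partial_i\Phi_i$ vanish whenever $z_i\in G_i$. Consequently
$$|\Phi_i|\le\tfrac12\|\varphi_i\|_{C^1}\operatorname{dist}(z_i,G_i)^2\le C\|\varphi\|_{C^1}\,\omega_i.$$
Extending $\Phi_i$ to $C_c^1(\mathbb R^d)$ and integrating by parts, we find
$$\langle\varphi,x-x^\dagger\rangle=-\sum_i\int\Phi_i\,d\partial_ix\le C\|\varphi\|_{C^1}\sum_i\int\omega_i\,d|\partial_ix|.$$
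Together with (2.6), this gives (2.5). □

In the next lemma we allow $\beta=\infty$, which means that the quadratic term is absent.

**Lemma 2.3.** *Let $x^\dagger\in K$ be a block function and let $A\in\mathcal L$ be non-degenerate. There are constants $r_0,C_0>0$, independent of $\beta$, and functions $p_\beta\in C^1(Q)$ with the following properties. Put*
$$h=C_0\beta^{-2},\qquad\mathcal P=\{p:\ p-p_\beta\in W,\ \|p-p_\beta\|_{C^1}\le c_0/2\},$$
*and let $\|B-A\|_{\mathcal L}\le r_0$.*

*(a) For each $\psi\in C^1(Q)$ there is $u\in Y$ with $\psi+B^*u\in W$ and $\|u\|+\|\psi+B^*u\|_{C^1}\le C_0\|\psi\|_{C^1}$. Moreover,*
$$\|e\|_*\le C_0(|e|_W+\|Be\|)\qquad\text{for all }e\in L^2(Q).\tag{2.7}$$

*(b) There is $v\in Y$ with $\|v\|\le C_0$, $B^*v-p_\beta\in W$ and $\|B^*v-p_\beta\|_{C^1}\le c_0/4$.*

*(c) For $p\in\mathcal P$, $x\in K$ and $e=x-x^\dagger$,*
$$\Theta(x)-\Theta(x^\dagger)-\langle p,e\rangle\ge\frac{c_0}2|e|_W-h.\tag{2.8}$$

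*Proof.* (a) The range of $PA^*$ is dense in the finite-dimensional space $\operatorname{Ran}P$, so $PA^*$ has a right inverse $R$ there. For small $r_0$, the operator $PB^*R$ is invertible on $\operatorname{Ran}P$, with inverse of norm at most $2$. Take $u=-R(PB^*R)^{-1}P\psi$. This gives the first assertion with some constant $C_a$. The identity $\langle\psi,e\rangle=\langle\psi+B^*u,e\rangle-\langle u,Be\rangle$ gives (2.7).

(b) Set $p_\infty=\bar p$, and $p_\beta=\bar p+\beta^{-1}x_w^\dagger$ with $w=m/\beta$. By (2.2), $\|p_\beta-\bar p\|_{C^1}\le C/m$. Choose $\bar v$ by density, then $m$ large and $r_0$ small, so that
$$\|A^*\bar v-\bar p\|_{C^1}+C/m+r_0\|\bar v\|\le c_0/(4C_a).$$
Apply (a) to $\psi=B^*\bar v-p_\beta$ and take $v=\bar v+u$.

(c) By convexity and (2.2),
$$\frac{\|x\|_{L^2}^2-\|x^\dagger\|_{L^2}^2}{2\beta}\ge\frac{\langle x^\dagger,e\rangle}\beta\ge\langle p_\beta-\bar p,e\rangle-\frac{(\mu_+-\mu_-)\,mJ(x^\dagger)}{\beta^2}.\tag{2.9}$$
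Add (2.5) and use $|\langle p-p_\beta,e\rangle|\le\frac{c_0}2|e|_W$. Finally, let $C_0$ be the largest of the constants obtained. □

## 3. Convergence rate of the asymptotical method

We require only smoothness of the forward operator.

**Assumption 3.1.** The map $F:K\to Y$ has derivatives $F'(x)\in\mathcal L$. There are $L\ge0$ and $\theta\in(0,1]$ such that, for all $x,\tilde x\in K$,
$$\|F'(x)-F'(\tilde x)\|_{\mathcal L}\le L\|x-\tilde x\|_*^\theta,\qquad\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le L\|x-\tilde x\|_*^{1+\theta}.$$

**Algorithm 1.** Choose $0<\gamma<1$, $\tau>1/\gamma$, $0<\beta<\infty$, $x_0\in K$ and a first tolerance $\varepsilon_0>\tau\delta$. Set $\xi_0=0$ and $n=0$. While $\varepsilon_n>\tau\delta$, do the following.

1. With $A_n=F'(x_n)$, solve (1.3) from $\xi(0)=\xi_n$ up to the first time $t_n\ge0$ at which
$$s_n(t)=y^\delta-F(x_n)-A_n(x(t)-x_n)$$
satisfies $\|s_n(t)\|\le\gamma\varepsilon_n$.
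2. Set $\xi_{n+1}=\xi(t_n)$, $x_{n+1}=x(t_n)$ and $\varepsilon_{n+1}=\|F(x_{n+1})-y^\delta\|$, and increase $n$.

The final index is $n_\delta$, and the output is $x^\delta=x_{n_\delta}$.

The right-hand side of (1.3) is Lipschitz in $\xi$, so the flow exists for all times. For $x_0=0$ and $\varepsilon_0=\|F(0)-y^\delta\|$, this is the method of [24] with zero initial values. Otherwise only the first step differs: $x_0$ serves as a linearization point and need not equal $\nabla\Theta^*(\xi_0)$, and $\varepsilon_0$ is prescribed.

**Theorem 3.2.** *Let $x^\dagger\in K$ be a block function, let $A\in\mathcal L$ be non-degenerate and let $M\ge1$. There exist $\eta,C>0$, depending only on $Q,K,x^\dagger,A,M,\gamma,\tau,\theta$, with the following property. Let $F$ satisfy assumption 3.1, let (1.2) hold with $y=F(x^\dagger)$, let $\beta\ge\delta^{-1/2}$, and suppose that*
$$\|x_0-x^\dagger\|_*\le M\varepsilon_0,\qquad L\varepsilon_0^\theta\le\eta,\qquad\|F'(x^\dagger)-A\|_{\mathcal L}\le\eta.\tag{3.1}$$
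*Then algorithm 1 terminates, with $n_\delta\le C(1+\log(\varepsilon_0/\delta))$ and $\sum_{n<n_\delta}t_n\le C/\delta$. Its output satisfies*
$$\|x^\delta-x^\dagger\|_*+|J(x^\delta)-J(x^\dagger)|\le C\delta,\qquad\|x^\delta-x^\dagger\|_{L^1}\le C\delta^{1/2}.\tag{3.2}$$

The main case is $A=F'(x^\dagger)$. Then (3.1) describes a neighbourhood of $x^\dagger$ that does not depend on $\delta$ or $\beta$. The freedom in the choice of $A$ will allow finitely many measurements in section 5.

The proof constructs elements $v_n\in Y$ with $\xi_n+A_n^*v_n\in\mathcal P$ and shows that they stay bounded. We use the objects of lemma 2.3 and the 1-Lipschitz function $N(v)=(1+\|v\|^2)^{1/2}$.

### 3.1. The inner scheme

**Lemma 3.3.** *Let $\|B-A\|_{\mathcal L}\le r_0$, $x=\nabla\Theta^*(\xi)$ and $\xi+B^*v\in\mathcal P$. Then*
$$\|x-x^\dagger\|_*\le C_1\big(N(v)\|B(x-x^\dagger)\|+\beta^{-2}\big),$$
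*where $C_1$ depends only on $c_0$ and $C_0$.*

*Proof.* With $e=x-x^\dagger$ we have $\Theta(x)-\Theta(x^\dagger)\le\langle\xi,e\rangle$. Hence (2.8) gives $\frac{c_0}2|e|_W\le h-\langle v,Be\rangle$. Now apply (2.7). □

The next estimate adapts the usual Lyapunov argument for dual gradient flows; see [17].

**Lemma 3.4.** *Let $B\in\mathcal L$ and $\zeta\in Y$, and let*
$$\xi'=B^*s,\qquad s=\zeta-B(x-x^\dagger),\qquad x=\nabla\Theta^*(\xi).$$
*Suppose that $p=\xi(0)+B^*v(0)\in\mathcal P$, and put $v(t)=v(0)-\int_0^ts$. Then $\xi(t)+B^*v(t)=p$ for all $t$. If $\|s\|\ge\varepsilon>0$ on $[0,T)$, then*
$$\|v(T)+T\zeta\|^2+(\varepsilon^2-\|\zeta\|^2)T^2\le\|v(0)\|^2+2hT.\tag{3.3}$$

*Proof.* The first assertion is immediate. Put $e=x-x^\dagger$ and consider the Bregman distance
$$D=\Theta(x^\dagger)+\Theta^*(\xi)-\langle\xi,x^\dagger\rangle=\Theta(x^\dagger)-\Theta(x)+\langle\xi,e\rangle\ge0.\tag{3.4}$$
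It satisfies $D'=\langle s,Be\rangle=\langle s,\zeta-s\rangle$. Thus $g=D+\langle v,\zeta\rangle$ satisfies $g'=-\|s\|^2$, and
$$g(t)\ge\langle v(T),\zeta\rangle+\varepsilon^2(T-t)\qquad(0\le t\le T).$$
By (2.8) and (3.4), $\langle\xi-p,e\rangle\ge D-h$. Therefore
$$-\frac12\frac d{dt}\|v\|^2=\langle v,s\rangle=\langle v,\zeta\rangle+\langle\xi-p,e\rangle\ge g-h.$$
Integrating over $[0,T]$ gives
$$\|v(T)\|^2+2T\langle v(T),\zeta\rangle+\varepsilon^2T^2\le\|v(0)\|^2+2hT,$$
which is (3.3). □

### 3.2. The outer iteration

*Proof of theorem 3.2.* Write $e_n=x_n-x^\dagger$, $\eta_n=L\varepsilon_n^\theta$ and $\sigma=(1+\gamma)/2$. Note that $\beta^{-2}\le\delta$ and $h\le C_0\delta$. Fix $\kappa$ with $1/(\gamma\tau)<\kappa<1$. Choose $C_2$ such that, for $a\ge0$,
$$(1-\kappa^2)a^2\le\|v\|^2+2C_0a\quad\Longrightarrow\quad a\le\gamma C_2N(v).$$
Define, in this order,
$$C_3=C_2(1+C_0),\qquad V=(1+C_0)\exp\Big(1+\frac{C_3}{1-\sigma}\Big),\qquad M_1=\max\{M,6C_1V\}.$$
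Below, $C'$ denotes constants that may depend on these numbers, but not on $n,\delta,\beta$ or $\eta\le1$. The number $\eta$ is chosen last.

We show by induction that, for each index $n$ reached by the algorithm, there is $v_n\in Y$ such that
$$\|e_n\|_*\le M_1\max\{\varepsilon_n,\delta\},\quad\|A_n-A\|_{\mathcal L}\le r_0,\quad p_n:=\xi_n+A_n^*v_n\in\mathcal P,\quad N(v_n)\le V.\tag{3.5}$$
The induction hypothesis also includes (3.7) and (3.8) below for all earlier steps. For $n=0$ we have $\|A_0-A\|_{\mathcal L}\le(1+M)\eta\le r_0$, and we take $v_0$ from lemma 2.3(b).

Assume the hypothesis at an index $n$ with $\varepsilon_n>\tau\delta$. Since $\varepsilon_{k+1}\le\sigma\varepsilon_k$ for $k<n$, we have $\eta_n\le\eta$ and
$$\sum_{k\le n}\eta_k\le\frac\eta{1-\sigma^\theta},\qquad\sum_{k\le n}\frac\delta{\varepsilon_k}\le\frac1{1-\sigma}.\tag{3.6}$$

*Step 1: the inner flow stops.* We have $s_n=\zeta_n-A_n(x-x^\dagger)$, where $\zeta_n=y^\delta-F(x_n)-A_n(x^\dagger-x_n)$. For small $\eta$,
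$$\|\zeta_n\|\le\delta+M_1^2\eta_n\varepsilon_n\le\kappa\gamma\varepsilon_n.$$
Apply lemma 3.4 with $v(0)=v_n$ and $\varepsilon=\gamma\varepsilon_n>\delta$. For every finite $T\le t_n$ it gives
$$(1-\kappa^2)(\varepsilon T)^2\le\|v_n\|^2+2C_0\varepsilon T.$$
Hence $t_n\le C_2N(v_n)/\varepsilon_n<\infty$. For $\tilde v=v(t_n)$, inequality (3.3) also gives $N(\tilde v+t_n\zeta_n)\le N(v_n)+ht_n$. Thus
$$N(\tilde v)\le N(v_n)+t_n(h+\|\zeta_n\|)\le N(v_n)\big(1+C_3\delta/\varepsilon_n+C'\eta_n\big).$$

*Step 2: the residual contracts.* We have $\xi_{n+1}+A_n^*\tilde v=p_n$ and $\|A_ne_{n+1}\|\le2\varepsilon_n$. Lemma 3.3 yields $\|e_{n+1}\|_*\le C'\varepsilon_n$, and hence $\|x_{n+1}-x_n\|_*\le C'\varepsilon_n$. For small $\eta$, assumption 3.1 now gives
$$\|A_{n+1}-A_n\|_{\mathcal L}\le C'\eta_n,\qquad\|A_{n+1}-A\|_{\mathcal L}\le C'\eta\le r_0,$$
and
$$\varepsilon_{n+1}\le\gamma\varepsilon_n+C'\eta_n\varepsilon_n\le\sigma\varepsilon_n.\tag{3.7}$$

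*Step 3: changing the linearization.* Apply lemma 2.3(a) with $B=A_{n+1}$ and $\psi=(A_{n+1}-A_n)^*\tilde v$, and set $v_{n+1}=\tilde v+u$. Then $p_{n+1}-p_n=\psi+A_{n+1}^*u\in W$, and
$$\|p_{n+1}-p_n\|_{C^1}\le C'\eta_n,\qquad N(v_{n+1})\le N(v_n)\big(1+C_3\delta/\varepsilon_n+C'\eta_n\big).\tag{3.8}$$
Take $\eta$ so small that $C'\eta/(1-\sigma^\theta)\le\min\{1,c_0/4\}$. Summing the first inequality over all steps and multiplying out the second, we obtain from (3.6) that $p_{n+1}\in\mathcal P$ and $N(v_{n+1})\le V$.

*Step 4: restoring the constant $M_1$.* By assumption 3.1 and step 2,
$$\|A_{n+1}e_{n+1}\|\le\varepsilon_{n+1}+\delta+C'\eta\|e_{n+1}\|_*.$$
Apply lemma 3.3 with $B=A_{n+1}$ and $v=v_{n+1}$. If $C_1VC'\eta\le1/2$, then
$$\|e_{n+1}\|_*\le2C_1V(\varepsilon_{n+1}+2\delta)\le M_1\max\{\varepsilon_{n+1},\delta\}.$$
This completes the induction.

*Step 5: conclusion.* The bound on $n_\delta$ follows from (3.7). The bound on the total time follows from $t_n\le C_2V/\varepsilon_n$ and (3.6). At $n=n_\delta\ge1$, (3.5) gives $\|e_n\|_*\le M_1\tau\delta$. By (2.5), (2.9) and $\xi_n\in\partial\Theta(x_n)$,
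$$\langle\bar p,e_n\rangle\le J(x_n)-J(x^\dagger)\le\langle\xi_n-p_\beta+\bar p,e_n\rangle+h.$$
The function $\xi_n-p_\beta=(p_n-p_\beta)-A_n^*v_n$ is bounded in $C^1(Q)$, so $|J(x_n)-J(x^\dagger)|\le C\delta$. For $\delta\le1$, the $L^1$ estimate follows from (2.3) with $w=\delta^{1/2}$. For $\delta>1$ it holds because $K$ is bounded. □

The output determines the geometry of $x^\dagger$ with linear accuracy. Let $\mathcal G_k$ be the set of grid functions in $K$ that need at most $k$ interior hyperplanes. It is compact in $L^1$, being a finite union of continuous images of compact parameter sets.

**Corollary 3.5.** *In theorem 3.2 let $\delta$ be sufficiently small. Let $k$ be the least integer with $\operatorname{dist}_*(x^\delta,\mathcal G_k)\le\delta^{1/2}$, and let $\hat x$ be a point of $\mathcal G_k$ nearest to $x^\delta$ in $\|\cdot\|_*$. Then the minimal grids of $\hat x$ and $x^\dagger$ have the same number of hyperplanes in each direction. Their positions and the cell values differ by $O(\delta)$, and $\|\hat x-x^\dagger\|_{L^1}=O(\delta)$.*

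*Proof.* The minimal grid of $x^\dagger$ consists of the interior hyperplanes $\{z_i=a\}$ charged by $\partial_ix^\dagger$. Let $k^\dagger$ be their number. By (3.2) and the compactness of the sets $\mathcal G_j$ with $j<k^\dagger$, we have $k=k^\dagger$ for small $\delta$, and then $\|\hat x-x^\dagger\|_*\le2C\delta$. As $\delta\to0$, every limit of the parameters of $\hat x$ represents $x^\dagger$ with $k^\dagger$ hyperplanes, so it is the minimal representation.

Near this representation, $\langle x,\varphi\rangle$ depends smoothly on the parameters for smooth $\varphi$. Its partial derivatives at $x^\dagger$ are the integrals of $\varphi$ against Lebesgue measure on the cells and against the restrictions of $-\partial_ix^\dagger$ to the interior hyperplanes $\{z_i=a\}$. These measures are non-zero and mutually singular, hence linearly independent. So finitely many such moments form local coordinates, and the parameter error is at most $C\|\hat x-x^\dagger\|_*$. □

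## 4. Stability results and necessity of the hypotheses

In place of the stability assumption of [24], consider the following property of $x^\dagger$: there are $c,C,\rho>0$ such that
$$c\|x-x^\dagger\|_*\le J(x)-J(x^\dagger)+C\|F(x)-F(x^\dagger)\|\qquad(x\in K,\ \|x-x^\dagger\|_*\le\rho).\tag{4.1}$$
This is a variational source condition with a linear index function.

**Theorem 4.1.** *Let assumption 3.1 hold, let $x^\dagger\in K$ with $J(x^\dagger)<\infty$, and put $A=F'(x^\dagger)$.*

*(a) If $x^\dagger$ is a block function and $A$ is non-degenerate, then (4.1) holds.*

*(b) If (4.1) holds and $A^*:Y\to C^1(Q)$ is compact, then $x^\dagger$ is a grid function. If also $d\le2$ and $x^\dagger$ is supported in the interior of $Q$, then it is a block function.*

*Proof.* By assumption 3.1, after decreasing $c$ and $\rho$, we may pass between (4.1) and the same inequality with $\|Ae\|$ in place of $\|F(x)-F(x^\dagger)\|$, where $e=x-x^\dagger$.

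(a) Lemma 2.3(b) and (c), with $\beta=\infty$ and $B=A$, give
$$\frac{c_0}2|e|_W\le J(x)-J(x^\dagger)+C_0\|Ae\|.$$
Combine this with (2.7).

(b) Fix $i$ and a smooth function $\chi(z_i)$ supported in the interior of the $i$th side of $Q$. For small $|s|$, the map $\Psi_s$ that replaces $z_i$ by $z_i+s\chi(z_i)$ is a diffeomorphism preserving $Q$. Put $x^s=x^\dagger\circ\Psi_s^{-1}\in K$. Computing variations along coordinate lines gives
$$J(x^s)=J(x^\dagger)+s\sum_{j\ne i}\int\chi'(z_i)\,d|\partial_jx^\dagger|.$$
Hence $J(x^s)+J(x^{-s})=2J(x^\dagger)$.

By a change of variables, $(x^s-x^\dagger)/s$ is bounded in $C^1(Q)^*$ and converges weakly* to $\nu_\chi=-\chi\,\partial_ix^\dagger$. Since $A^*$ is compact, its image under $A$ converges in norm. Add the inequalities for $x^s$ and $x^{-s}$, divide by $2s$ and let $s\downarrow0$. This yields
$$c\|\nu_\chi\|_*\le C\|A\nu_\chi\|.$$
A compact operator is bounded below only on finite-dimensional spaces, so the measures $\nu_\chi$ span such a space. If the support of $\partial_ix^\dagger$ had infinitely many different $i$th coordinates, functions $\chi$ with disjoint supports would give infinitely many independent $\nu_\chi$. Therefore each $\partial_ix^\dagger$ is supported on finitely many hyperplanes $\{z_i=a\}$, and $x^\dagger$ is a grid function.

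For $d=1$ nothing remains to be shown. Let $d=2$, and suppose that $x^\dagger$ is not a block function. Then the density of some $\partial_ix^\dagger$ has opposite signs on two collinear grid edges that meet at a point $z^\circ$. The function
$$\varrho_w*|\partial_ix^\dagger|-|\varrho_w*\partial_ix^\dagger|$$
is non-negative. For small $w$, on the disc $|z-z^\circ|<w/2$ it equals $w^{-1}f((z-z^\circ)/w)$ for a fixed positive $f$. Integration gives
$$J(x^\dagger)-J(x_w^\dagger)\ge cw.\tag{4.2}$$
By (2.4), inequality (4.1) at $x=x_w^\dagger$ would imply $cw\le Cw^2$ for all small $w$, a contradiction. □

The restrictions on $\beta$ and on the signs of the jumps are also needed by the algorithm itself, even for linear problems.

**Theorem 4.2.** *Let $F=A$ be linear, with $A^*:Y\to C^k(Q)$ bounded for every $k$. Let $x^\dagger\ne0$ be a grid function supported in the interior of $Q$, with values strictly between $\mu_-$ and $\mu_+$. Run algorithm 1 with $\delta\le1$, $\beta\ge1$, $x_0=0$ and $\varepsilon_0=\|y^\delta\|>\tau\delta$. It terminates, and for each $\nu>0$ there is $c_\nu>0$, independent of $\delta,\beta,y^\delta$, such that:*

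*(a) if $x^\dagger$ is a block function, then $\|x^\delta-x^\dagger\|_*\ge c_\nu\delta^\nu\beta^{-2}$;*

*(b) if $d=2$ and $x^\dagger$ is not a block function, then $\|x^\delta-x^\dagger\|_{L^1}\ge c_\nu\delta^\nu$.*

Thus $\beta=\delta^{-b}$ with $0\le b<1/2$ cannot give (3.2), and a fixed $\beta\ge1$ gives no Hölder rate.

*Proof.* The inner flows join into a single flow, along which $\|s\|\ge\gamma\tau\delta$, and $\varepsilon_{n+1}=\gamma\varepsilon_n$. The function (3.4) satisfies $D(0)=\Theta(x^\dagger)\le C$ and $D'\le-(\gamma\tau-1)\delta\|s\|$. So the algorithm terminates and $\int\|s\|\,dt\le C/\delta$. At the final time, $D\le C$ and $\|\xi\|_{C^k}\le C_k/\delta$.

The Fenchel–Young inequality gives
$$\langle\xi,\varphi\rangle\le D+\Theta(x^\dagger+\varphi)-\Theta(x^\dagger).\tag{4.3}$$
The right-hand side is bounded on a fixed small ball of $C^1(Q)$. Taking $\varphi$ proportional to $\xi$, we get $\|\xi\|_{L^2}^2\le C\|\xi\|_{C^1}$. Insert this into the interpolation inequality
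$$\|\xi\|_{C^1}\le C\|\xi\|_{L^2}^{1-\vartheta}\|\xi\|_{C^k}^\vartheta,\qquad\vartheta=\frac{d+2}{d+2k}.$$
Since $k$ is arbitrary, $H:=1+\|\xi\|_{C^1}\le C_\nu\delta^{-\nu/2}$.

Put $e=x^\delta-x^\dagger$. Using (4.3) with $\varphi=x_w^\dagger-x^\dagger$, together with (2.4) and (3.4), we have for small $w$
$$\Theta(x^\dagger)-\Theta(x_w^\dagger)-CHw^2\le D\le J(x^\dagger)-J(x^\delta)-\beta^{-1}\langle x^\dagger,e\rangle+H\|e\|_*.\tag{4.4}$$

(a) The function $\varrho_w*(x^\dagger)^2-(x_w^\dagger)^2$ is non-negative. It is bounded below by a positive constant on a slab of thickness $w$ along part of a jump. Hence $\Theta(x^\dagger)-\Theta(x_w^\dagger)\ge cw/\beta$. Taking $w$ to be a small multiple of $1/(\beta H)$ gives $D\ge c/(\beta^2H)$.

By (2.5) and (2.2), for any $w'>0$ the right-hand side of (4.4) is at most
$$CH\|e\|_*+C\beta^{-1}\big(\|e\|_*/w'+w'\big).$$
Take $w'$ to be a sufficiently small multiple of $1/(\beta H)$. It follows that $\|e\|_*\ge c/(\beta H)^2$.

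(b) Now (4.2) and (4.4) give $D\ge c/H$. On each coordinate line, test the variation of $x^\delta$ with the piecewise linear interpolant of the signs of the jumps of $x^\dagger$. These interpolants have a common Lipschitz constant, so $J(x^\dagger)-J(x^\delta)\le C\|e\|_{L^1}$. Thus $D\le CH\|e\|_{L^1}$, and $\|e\|_{L^1}\ge c/H^2$. □

## 5. Diffuse optical tomography

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected open set with smooth boundary. Let $Q\subset\Omega$, and let $\Gamma\subset\partial\Omega$ be non-empty and relatively open. Fix constants $\alpha>0$ and $\mu_0$ with $\mu_0+\mu_-\ge0$, and an orthonormal basis $(f_j)$ of $L^2(\Gamma)$, extended by zero. For $x\in K$, let $u_j^x$ solve
$$-\Delta u+(\mu_0+x)u=0\ \text{ in }\Omega,\qquad\partial_nu+\alpha u=f_j\ \text{ on }\partial\Omega.\tag{5.1}$$
Here the diffusion coefficient is constant, whereas in the computations of [24] it depends on the absorption. We take $Y=\ell^2(\mathbb N^2)$ and
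$$F(x)_{jk}=\int_\Gamma(u_j^x-u_j^0)f_k.$$
The map $F_\ell$ is obtained by setting to zero all entries with $\max\{j,k\}>\ell$.

**Lemma 5.1.** *The maps $F$ and $F_\ell$ satisfy assumption 3.1 with $\theta=1/(2d+3)$ and a common constant $L$. For each $x\in K$, $F_\ell'(x)\to F'(x)$ in $\mathcal L$. In particular, $F'(x)^*:Y\to C^1(Q)$ is compact.*

*Proof.* For $x=0$, interior regularity shows that the solution operator is bounded from $L^2(\Gamma)$ to $H^k(Q)$ for every $k$. The embedding $H^k(Q)\to H^m(Q)$ is Hilbert–Schmidt for $k>m+d/2$. Hence $\sum_j\|u_j^0\|_{C^1}^2<\infty$.

Let $G_x$ be the inverse of $-\Delta+\mu_0+x$ with homogeneous Robin condition. By coercivity and interior $W^{2,p}$ estimates, $G_x:L^\infty(\Omega)\to C^{1,1/2}(Q)$ is bounded uniformly in $x\in K$. By symmetry, $\|G_x\varphi\|_{L^1}\le C\|\varphi\|_*$ for $\varphi\in L^\infty(Q)$. Interpolating between $L^1$ and $C^{1,1/2}$ gives
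$$\|G_x\varphi\|_{C^1}\le C\|\varphi\|_*^\theta\|\varphi\|_\infty^{1-\theta}.$$
Since $u_j^x-u_j^{\tilde x}=-G_x((x-\tilde x)u_j^{\tilde x})$, we obtain
$$\|u_j^x-u_j^{\tilde x}\|_{C^1}\le C\|x-\tilde x\|_*^\theta\|u_j^{\tilde x}\|_{C^1}.\tag{5.2}$$
Taking $\tilde x=0$ shows that $\sum_j\|u_j^x\|_{C^1}^2$ is uniformly bounded.

Define $(B[x,\tilde x]e)_{jk}=-\int_Qe\,u_j^xu_k^{\tilde x}$. Its adjoint sends $Z$ to $-\sum Z_{jk}u_j^xu_k^{\tilde x}$, so $B[x,\tilde x]\in\mathcal L$. Green's formula gives
$$F(x)-F(\tilde x)=B[x,\tilde x](x-\tilde x).$$
All assertions now follow from (5.2) and the Cauchy–Schwarz inequality, with $F'(x)=B[x,x]$. □

Non-degeneracy requires products of solutions to be dense in $C^1$, although the potential is discontinuous. Injectivity on bounded perturbations, proved for analytic backgrounds in [7], would not be enough. We use Runge approximation as in [2] and the complex geometrical optics solutions of [22] and [6]. The pointwise kernel bound in three dimensions is of the type used in [21]. In the plane we treat the Neumann series term by term, following [5].

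**Proposition 5.2.** *For every grid function $x\in K$, the operator $F'(x)$ is non-degenerate.*

*Proof.* Let $\nu\in C^1(Q)^*$ annihilate all products $u_j^xu_k^x$. We must show that $\nu=0$. Put $q=\mu_0+x$.

*Reduction to arbitrary solutions.* Choose an open box $U$ with $Q\subset U$ and $\overline U\subset\Omega$. Let $\varphi\in L^2(U)$ be orthogonal to all $u_j^x$, and put $p=G_x\varphi$. Green's formula gives $p=0$ on $\Gamma$, and the Robin condition then gives $\partial_np=0$ there. By unique continuation, $p$ vanishes on the connected set $\Omega\setminus\overline U$. Hence $\varphi=(-\Delta+q)p$ is orthogonal to every solution of $\Delta u=qu$ in $\Omega$.

Every such solution is therefore a limit of linear combinations of the $u_j^x$ in $L^2(U)$, and by interior estimates also in $C^1(Q)$. So $\nu$, extended complex-linearly, annihilates the product of any two complex solutions.

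Extend $q$ by $\mu_0$ to a closed box $Q'\supset\overline\Omega$, and by zero outside. The measure $\nabla q$ has a bounded density on finitely many bounded pieces of coordinate hyperplanes, which we call facets.

*The case $d=3$.* Let $b$ be a unit vector not parallel to a coordinate axis. Write $s=b\cdot z$ and $r=|z-sb|$. With the Bessel function $J_0$, define
$$4\pi E_\lambda(z)=\frac1{|z|}-\int_0^\lambda e^{\rho s}J_0(\rho r)\,d\rho.$$
The integral is harmonic on $\mathbb R^3$, so $E_\lambda$ is a fundamental solution of $-\Delta$. The classical identity $|z|^{-1}=\int_0^\infty e^{-\rho|s|}J_0(\rho r)\,d\rho$ gives
$$4\pi e^{-\lambda s}E_\lambda=\begin{cases}\displaystyle\int_\lambda^\infty e^{(\rho-\lambda)s}J_0(\rho r)\,d\rho,&s<0,\\[2mm]\displaystyle\frac{e^{-\lambda s}}{|z|}-\int_0^\lambda e^{(\rho-\lambda)s}J_0(\rho r)\,d\rho,&s>0.\end{cases}$$
Each integral is bounded by $1/|s|$. It is also bounded by $C/r$, by the second mean value theorem and the boundedness of the primitive of $J_0$. Thus $|e^{-\lambda s}E_\lambda|\le C/|z|$, uniformly in $\lambda$. Since $J_0$ tends to zero at infinity, $e^{-\lambda s}E_\lambda\to0$ as $\lambda\to\infty$, uniformly on $\{|s|\ge\epsilon,\ r\ge\epsilon\}$ for each $\epsilon>0$.

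By the choice of $b$, every translate of the complement of this set meets each facet in area $O(\epsilon)$. The integral of $1/|z|$ over a planar set of that area is $O(\epsilon^{1/2})$. The volume integrals are treated in the same way. Consequently
$$\sup_{z\in Q'}\int e^{-\lambda b\cdot(z-z')}|E_\lambda(z-z')|\,\big(|q(z')|\,dz'+d|\nabla q|(z')\big)\longrightarrow0.\tag{5.3}$$

Let $\vartheta\in\mathbb C^3$ satisfy $\vartheta\cdot\vartheta=0$ and $\operatorname{Re}\vartheta=\lambda b$. Put $g=e^{-\vartheta\cdot z}E_\lambda$ and $Sf=-g*(qf)$. Then
$$\nabla Sf=-g*(f\nabla q+q\nabla f).$$
This function is continuous, because $g$ is continuous away from zero and its singularity is uniformly integrable on the facets. By (5.3), the norm of $S$ on $C^1(Q')$ tends to zero. Hence $f=(I-S)^{-1}1$ tends to $1$ in $C^1(Q')$. The function $u=e^{\vartheta\cdot z}f$ satisfies $u=e^{\vartheta\cdot z}-E_\lambda*(qu)$, so $\Delta u=qu$ in $\Omega$.

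Given $k\in\mathbb R^3$, choose orthonormal $b,b'$ perpendicular to $k$, with $b$ as above. Use the two vectors
$$\vartheta_\pm=\tfrac i2k\pm\big(\lambda b+i(\lambda^2-|k|^2/4)^{1/2}b'\big),$$
replacing $b$ by $-b$ in the construction for $\vartheta_-$. The product of the two solutions tends to $e^{ik\cdot z}$ in $C^1(Q)$. Thus the Fourier transform of $\nu$ vanishes. Since smooth functions are dense in $C^1(Q)$, we get $\nu=0$.

*The case $d=2$.* Identify $\mathbb R^2$ with $\mathbb C$. Fix $\varphi\in C_c^\infty(\mathbb C)$, and $\chi\in C_c^\infty(\mathbb C)$ equal to $1$ near $Q'$. For $a$ in a bounded neighbourhood of $\operatorname{supp}\varphi$, put $E=\exp(2i\lambda\operatorname{Re}(z-a)^2)$ and
$$Sf=\tfrac14\bar\partial^{-1}\big(\chi\bar E\,\partial^{-1}(Eqf)\big),\qquad\tilde Sf=\tfrac14\partial^{-1}\big(\chi\bar E\,\bar\partial^{-1}(Eqf)\big).$$
Here $\bar\partial^{-1}$ and $\partial^{-1}$ are the convolutions with $1/(\pi z)$ and $1/(\pi\bar z)$. Then $Sf(z)=\int k(z,z'')(Eqf)(z'')\,dz''$, where
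$$k(z,z'')=\frac1{4\pi^2}\int\frac{\chi(z')\bar E(z')}{(z-z')\overline{(z'-z'')}}\,dz'.$$

Use smooth cut-offs to separate the discs of radius $r\le1$ about $z$, $z''$ and $a$. The integrand has $L^{4/3}$ norm at most $C|z-z''|^{-1/2}$, so the discs contribute at most $Cr^{1/2}|z-z''|^{-1/2}$. One integration by parts, using $\partial\bar E=-2i\lambda(z'-a)\bar E$, bounds the rest by $C\lambda^{-1}r^{-4}$. Taking $r=\lambda^{-2/9}$ gives
$$|k(z,z'')|\le C\lambda^{-1/9}|z-z''|^{-1/2}\qquad(z,z''\in Q').\tag{5.4}$$
The same bound holds with $\nabla\chi$ in place of $\chi$, and for the kernel of $\tilde S$.

For $C^1$ functions $f(z,a)$, put $\mathsf D=\nabla_z+\nabla_a$ and $[f]=\sup|f|+\sup|\mathsf Df|$. We have $\mathsf DE=0$, and $\mathsf D$ commutes with convolution in $z$. So in $\mathsf D(Sf)$ the derivative falls only on $\chi$, $q$ or $f$. The singularity in (5.4) is uniformly integrable on line segments. It follows that $S$ and $\tilde S$ preserve $C^1$, and
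$$[Sf]+[\tilde Sf]\le C\lambda^{-1/9}[f].$$
For large $\lambda$, the functions
$$u=e^{i\lambda(z-a)^2}\sum_{m\ge0}S^m1,\qquad\tilde u=e^{i\lambda(\bar z-\bar a)^2}\sum_{n\ge0}\tilde S^n1$$
are therefore well defined. Since $\Delta=4\partial\bar\partial$, both solve $\Delta u=qu$ in $\Omega$. By interior estimates they depend continuously on $a$ in $C^1(Q)$. Hence $\nu$ annihilates
$$\Phi_\lambda=\frac{2\lambda}\pi\int u\tilde u\,\varphi(a)\,da=\sum_{m,n}\Phi_\lambda^{m,n},\qquad\Phi_\lambda^{m,n}=\frac{2\lambda}\pi\int E\,(S^m1)(\tilde S^n1)\,\varphi(a)\,da.$$
The gradient of $\Phi_\lambda^{m,n}$ is obtained by applying $\mathsf D$ to the factors after $E$. Thus $\|\Phi_\lambda^{m,n}\|_{C^1}\le C\lambda(C\lambda^{-1/9})^{m+n}$, and the sum over $m+n\ge10$ tends to zero in $C^1(Q)$. By stationary phase, $\Phi_\lambda^{0,0}\to\varphi$ in $C^1(Q)$.

It remains to treat $1\le l=m+n\le9$. Write out the Cauchy integrals, using $z_1,z_3,\dots$ for the variables that carry $\chi$ and $z_2,z_4,\dots$ for those that carry $q$, and put $z_0=z$. Both $\Phi_\lambda^{m,n}(z)$ and its first derivatives are finite sums of terms
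$$\frac{2\lambda}\pi\iint\exp\Big(2i\lambda\operatorname{Re}\sum_{j=0}^{2l}(-1)^j(z_j-a)^2\Big)\psi(a)\,da\,d\mathsf m_z(z_1,\dots,z_{2l}),\tag{5.5}$$
where $\psi$ is $\varphi$ or one of its first derivatives. The measure $\mathsf m_z$ is independent of $\lambda$ and $a$. It has a density with respect to Lebesgue measure in all variables, except that at most one even-indexed variable ranges over the facets. Integrating out the odd-indexed variables leaves logarithmic singularities, so its total variation is bounded uniformly in $z$.

With $b=\sum_j(-1)^jz_j$, the sum in the exponent equals $(a-b)^2+R$, where $R=\sum_j(-1)^jz_j^2-b^2$. Stationary phase in $a$, which is uniform in $b$, shows that (5.5) equals
$$\int e^{2i\lambda\operatorname{Re}R}\,\psi(b)\,d\mathsf m_z+o(1),$$
uniformly in $z$. As a polynomial in $z_1$, $R$ has leading term $-2z_1^2$. By the Riemann–Lebesgue lemma in $z_1$ for this phase, and dominated convergence, the integral tends to zero for each $z$. It is also uniformly bounded.

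We have shown that $\Phi_\lambda\to\varphi$ and $\nabla\Phi_\lambda\to\nabla\varphi$ boundedly and pointwise on $Q$. The functional $\nu$ is represented by finite measures acting on a function and its gradient. Hence $\nu(\varphi)=0$ for every $\varphi$, and $\nu=0$. □

**Theorem 5.3.** *Consider problem (5.1), and let $\beta\ge\delta^{-1/2}$ and $\varepsilon_0>\tau\delta$.*

*(a) For each block function $x^\dagger\in K$ there are $\rho>0$ and $\ell_0\in\mathbb N$ such that the conclusions of theorem 3.2 and corollary 3.5 hold whenever $\|x_0-x^\dagger\|_*\le\varepsilon_0\le\rho$. This is true for $F$ and for every $F_\ell$ with $\ell\ge\ell_0$. Moreover, $F$ satisfies (4.1) at $x^\dagger$.*

*(b) For each non-zero block function $\bar x\in K$ there is $s_0\in(0,1]$ with the following property. Let $x^\dagger=s\bar x$ with $0<s\le s_0$, and use the constraint set $sK$ in (2.1). Then the conclusions of theorem 3.2 hold for $F$ with the standard initialization $x_0=\xi_0=0$, $\varepsilon_0=\|y^\delta\|$.*

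*Proof.* (a) Apply theorem 3.2 with $A=F'(x^\dagger)$ and $M=1$, together with theorem 4.1(a). Their hypotheses follow from lemma 5.1 and proposition 5.2.

(b) Put $F^{(s)}(x)=F(sx)/s$ on $K$. This map satisfies assumption 3.1 with constant $Ls^\theta$. As $s\to0$, its derivative at $\bar x$ tends in $\mathcal L$ to the non-degenerate operator $A=F'(0)$, and $F^{(s)}(\bar x)\to A\bar x\ne0$.

Dividing $x$ by $s$ and multiplying time by $s$ transforms the algorithm into algorithm 1 for $F^{(s)}$, with data $y^\delta/s$ and parameters $\delta/s$, $\beta/s$, $\varepsilon_0/s$. We have $\beta/s\ge(\delta/s)^{-1/2}$ and
$$\big|\varepsilon_0/s-\|F^{(s)}(\bar x)\|\big|\le\delta/s<\tau^{-1}\varepsilon_0/s.$$
So $\varepsilon_0/s$ is bounded above and away from zero for small $s$. Hence (3.1) holds for the rescaled problem with a fixed $M$, once $s$ is small enough. Apply theorem 3.2 and scale back. □

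## References

[1] Alberti G S, Arroyo Á and Santacesaria M 2023 Inverse problems on low-dimensional manifolds *Nonlinearity* **36** 734–808

[2] Ammari H and Uhlmann G 2004 Reconstruction of the potential from partial Cauchy data for the Schrödinger equation *Indiana Univ. Math. J.* **53** 169–83

[3] Beretta E, de Hoop M V, Francini E and Vessella S 2015 Stable determination of polyhedral interfaces from boundary data for the Helmholtz equation *Commun. PDE* **40** 1365–92

[4] Beretta E, de Hoop M V and Qiu L 2013 Lipschitz stability of an inverse boundary value problem for a Schrödinger-type equation *SIAM J. Math. Anal.* **45** 679–99

[5] Blåsten E, Tzou L and Wang J-N Uniqueness for the inverse boundary value problem with singular potentials in 2D, arXiv:1704.06397

[6] Bukhgeim A L 2008 Recovering a potential from Cauchy data in the two-dimensional case *J. Inverse Ill-Posed Problems* **16** 19–33

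[7] Busch L, Liimatainen T and Uhlmann G Density of products of solutions and the linearized Calderón problem in an analytic background, arXiv:2610.19288

[8] De Castro Y, Duval V and Petit R Exact recovery of the support of piecewise constant images via total variation regularization, arXiv:2307.03709

[9] de Hoop M V, Qiu L and Scherzer O 2012 Local analysis of inverse problems: Hölder stability and iterative reconstruction *Inverse Problems* **28** 045001

[10] Evans L C and Gariepy R F 1992 *Measure Theory and Fine Properties of Functions* (Boca Raton, FL: CRC Press) (background on functions of bounded variation)

[11] Figalli A and Zhang Y R-Y 2022 Strong stability for the Wulff inequality with a crystalline norm *Commun. Pure Appl. Math.* **75** 422–46

[12] Flemming J and Gerth D 2018 Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization *J. Inverse Ill-Posed Problems* **26** 85–94

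[13] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* **72** 21–37

[14] Holler M and Wirth B Exact reconstruction and reconstruction from noisy data with anisotropic total variation, arXiv:2207.04757

[15] Ishida A and Nagayasu S Convergence of Levenberg–Marquardt method in Banach spaces, arXiv:2610.39131

[16] Jin Q 2015 Inexact Newton–Landweber iteration in Banach spaces with nonsmooth convex penalty terms *SIAM J. Numer. Anal.* **53** 2389–413

[17] Jin Q and Wang W 2023 Dual gradient flow for solving linear ill-posed problems in Banach spaces *Inverse Problems* **39**

[18] Kaltenbacher B Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance, arXiv:2209.12596

[19] Mandache N 2001 Exponential instability in an inverse problem for the Schrödinger equation *Inverse Problems* **17** 1435–44

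[20] Rieder A 1999 On the regularization of nonlinear ill-posed problems via inexact Newton iterations *Inverse Problems* **15** 309–27

[21] Sawyer E T 1984 Unique continuation for Schrödinger operators in dimension three or less *Ann. Inst. Fourier* **34** 189–200

[22] Sylvester J and Uhlmann G 1987 A global uniqueness theorem for an inverse boundary value problem *Ann. Math.* **125** 153–69

[23] Tautenhahn U 1994 On the asymptotical regularization of nonlinear ill-posed problems *Inverse Problems* **10** 1405–18

[24] Zhong M, Wang W and Tong S 2022 An asymptotical regularization with convex constraints for inverse problems *Inverse Problems* **38** 045007
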